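# Necessary Conditions without Strict Differentiability via Multiple Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization under the constraints $f(x)\in\Theta$, $x\in C$. Here $C$ is a convex subset of a Banach space, $\Theta\subset\mathbb R^n$ is an *arbitrary closed set*, and $f$ is continuous near the solution and is assumed differentiable *only at that point*. Multiplier rules are known to fail in this setting for both the basic and the Clarke normal cones. We introduce cones $N_1\subset N_2\subset\cdots$, where $N_1$ is the basic normal cone and $N_k$ is generated by $k$ Euclidean projections of one and the same point. If $q$ is the corank of the linearized constraints, then a qualification condition involving $N_q$ yields a Lyusternik-type theorem. It also yields upper subdifferential optimality conditions in Banach spaces and lower subdifferential ones in Asplund spaces. Both contain only basic normals. We obtain a corresponding maximum principle for arbitrary closed targets and continuous dynamics that are calm and differentiable along the optimal trajectory. For every $q\ge2$ the multiplier rule fails if $N_q$ is replaced by $N_{q-1}$, or even by its closed convex hull.

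**Mathematics Subject Classifications (2020):** 49J52, 49J53, 49K15, 90C46.

**Key words:** variational analysis, multiplier rules, upper and lower subgradients, normal cones, transversality, maximum principle.

## 1 Introduction

Consider the problem

$$\text{minimize }\varphi_0(x)\ \text{ subject to }\ f(x)\in\Theta,\quad x\in C,\tag{1.1}$$

where $C$ is a convex subset of a Banach space $X$, the set $\Theta\subset\mathbb R^n$ is closed, and $f\colon X\to\mathbb R^n$. Let $\bar x$ be a local solution and put $\bar y:=f(\bar x)$.

There are two classical routes to multipliers for (1.1).

- The *variational* route allows any closed set $\Theta$. To reach the derivative $\nabla f(\bar x)$, it needs *strict* differentiability of $f$.
- The *topological* route, based on Brouwer's theorem, needs only continuity of $f$ near $\bar x$ and differentiability at $\bar x$; see Halkin [4], and [2] for the necessity of continuity. It applies to convex sets $\Theta$ and to sets with suitable conical approximations.

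Both appear in Mordukhovich's paper [10], the starting point of this work. Theorem 4.1(i) there treats finitely many equalities that are merely differentiable, with no geometric constraint. Theorem 4.1(ii) admits a closed geometric constraint and assumes strict differentiability.

It is natural to ask for one rule covering both situations. Rules that combine pointwise derivatives with nonsmooth constructions were obtained by Ioffe [6], Treiman [14], and Ye [15, 16]. For general closed sets, however, there is an obstruction. Answering a question of Sussmann, Bressan [1] found two closed sets in $\mathbb R^4$ that meet only at the origin, although a Boltyanskii cone to one of them is strongly transversal to the Clarke tangent cone to the other. Sussmann [13] deduced that the maximum principle for dynamics merely differentiable along the optimal trajectory can fail with the Clarke normal cone, and hence with the basic one.

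We show which normals are missing. Let $\Pi(y)$ be the set of Euclidean projections of $y$ onto $\Theta$. For $k\ge1$ put

$$P_k(y):=\Big\{\sum_{i=1}^k t_i(y-p_i)\ \Big|\ t_i\ge0,\ p_i\in\Pi(y)\Big\},\qquad N_k(\bar y;\Theta):=\operatorname*{Lim\,sup}_{y\to\bar y}P_k(y).\tag{1.2}$$

We call $N_k$ the *$k$-fold normal cone* and set $N_0:=N_1$. For $k=1$, formula (1.2) is the original definition [9] of the basic normal cone $N(\bar y;\Theta)$. For $k>1$ the sums are formed *before* passing to the limit. Nearly opposite normals may therefore cancel and leave a direction that no convexification of $N(\bar y;\Theta)$ contains.

Suppose that $f$ is continuous near $\bar x$ and Fréchet differentiable at $\bar x$. Define the *corank*

$$q:=n-\dim\operatorname{span}\nabla f(\bar x)(C-\bar x).\tag{1.3}$$

Our main result is an alternative. Either

$$-\nabla f(\bar x)^*y^*\in N(\bar x;C)\ \text{ for some }\ 0\ne y^*\in N_q(\bar y;\Theta),\tag{1.4}$$

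or the *upper subdifferential condition*

$$-\widehat\partial^+\varphi_0(\bar x)\subset\nabla f(\bar x)^*N(\bar y;\Theta)+N(\bar x;C)\tag{1.5}$$

holds. In the second case the lower subdifferential counterpart of (1.5) holds as well, provided that $X$ is Asplund, $C$ is closed, and $\varphi_0$ is locally Lipschitzian. Thus the larger cone enters only the abnormal case, and for $q\le1$ only basic normals occur. The index is exact: for every $q\ge2$ the alternative is false with $N_{q-1}$ in (1.4).

The proof uses the observation of [10] that upper subgradients are effective in minimization, applied here to the squared distance function. Each $p\in\Pi(y)$ supplies an upper subgradient of this function, and every average of such subgradients is again one. Brouwer's theorem requires a deformation of a $(q-1)$-dimensional sphere, on which only $q$ subgradients need to be averaged at a time.

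Gluing descent directions by a partition of unity is a standard device of critical point theory. The link between the number of nearest points and a Morse index goes back at least to [3]. A related graded scale, the truncated microsupport of a sheaf, was introduced in [7] and has the basic normal cone as its lowest term. We use none of these results. To our knowledge, the cones (1.2) and the rules below are new.

Two limits of scope should be noted. The nonconvex set $\Theta$ is finite-dimensional throughout. Also, our sharpness result concerns the index $q$; we do not claim that $N_q$ is the smallest admissible cone for each individual set.

Section 2 contains preliminaries. Section 3 establishes solvability results for perturbed constraint systems. Section 4 derives upper and lower subdifferential optimality conditions, and Section 5 the maximum principle. Section 6 proves sharpness.

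Throughout, $d(y):=\operatorname{dist}(y;\Theta)$, the Euclidean norm is $|\cdot|$, and $\mathbb B$ is the closed unit ball. Inequalities between vectors are componentwise.

## 2 Preliminaries

We write $\widehat\partial\varphi$ and $\partial\varphi$ for the Fréchet and the basic subdifferential, and $\widehat\partial^+\varphi:=-\widehat\partial(-\varphi)$ for the Fréchet upper subdifferential; see [11, 12].

Let $\varphi$ be finite at $\bar x$. A function $g$, Lipschitz continuous around $\bar x$, is an *upper model* of $\varphi$ at $\bar x$ if

$$g(\bar x)=\varphi(\bar x)\quad\text{and}\quad\varphi(x)\le g(x)+o(\|x-\bar x\|).$$

Affine upper models correspond exactly to the elements of $\widehat\partial^+\varphi(\bar x)$. A locally Lipschitzian function is an upper model of itself. Thus this notion covers both types of conditions in [10].

We use the following standard calculus rules [11, Chapter 3], [12]. Let $X$ be Asplund, $C\subset X$ closed and convex, and $g_i$ locally Lipschitzian with $g_i(\bar x)=0$. Let $\delta(\cdot;C)$ be the indicator function of $C$. Then

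$$\partial\Big(\sum_i g_i+\delta(\cdot;C)\Big)(\bar x)\subset\sum_i\partial g_i(\bar x)+N(\bar x;C),$$

$$\partial\big(\max_i g_i\big)(\bar x)\subset\bigcup\Big\{\sum_i\lambda_i\partial g_i(\bar x)\ \Big|\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$

If $g\colon\mathbb R^n\to\mathbb R$ is locally Lipschitzian and $\ell(x)=\bar y+A(x-\bar x)$ with $A$ bounded and linear, then $\partial(g\circ\ell)(\bar x)\subset A^*\partial g(\bar y)$. Finally, $\partial d(\bar y)=N(\bar y;\Theta)\cap\mathbb B$.

The sets $N_k(\bar y;\Theta)$ are closed cones that increase with $k$. By Carathéodory's theorem they stabilize at $k=n$.

**Proposition 2.1 (elementary properties of $k$-fold normals).** *Let $\Theta\subset\mathbb R^n$ be closed and $\bar y\in\Theta$.*

*(i) If $\Pi$ is single-valued near $\bar y$, in particular if $\Theta$ is convex or prox-regular at $\bar y$, then $N_k(\bar y;\Theta)=N(\bar y;\Theta)$ for all $k$.*

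*(ii) Suppose that $k$ elements of $N(\bar y;\Theta)$ can sum to zero only when all of them vanish. Then every element of $N_k(\bar y;\Theta)$ is a sum of $k$ basic normals.*

*(iii) One has $N_k((\bar y,0);\Theta\times\{0\})\subset N_k(\bar y;\Theta)\times\mathbb R^m$, where $0\in\mathbb R^m$.*

**Proof.** Assertions (i) and (iii) follow directly from (1.2). For (ii), let $\sum_{i=1}^k\nu_i^j\to\nu$ with $\nu_i^j\in P_1(y_j)$ and $y_j\to\bar y$. If the $\nu_i^j$ were unbounded, normalization would produce $k$ basic normals, not all zero, with zero sum. Hence they are bounded, and we pass to a convergent subsequence. $\square$

For example, let $\Theta$ be the complement of the open positive orthant. The projections of a point $y$ of this orthant are obtained by replacing one of its smallest coordinates by zero. Hence $N_k(0;\Theta)$ consists of the nonnegative vectors with at most $k$ nonzero coordinates. For $k<n$ this cone is strictly smaller than the Clarke normal cone. Section 6 shows that $N_k$ can also contain vectors outside the Clarke cone.

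## 3 Stable Solvability of Constraint Systems

We start with the construction on which all our positive results rest.

**Lemma 3.1 (spreading a disk along a closed set).** *Let $M\subset\mathbb R^n$ be a subspace of dimension $q\ge1$ with $M\cap N_q(\bar y;\Theta)=\{0\}$. Then there are $c_0,\rho_0\in(0,1]$ with the following property. Given $y_1\in\Theta$ and $r>0$ with $|y_1-\bar y|+r\le\rho_0$, and given $\varepsilon>0$, there is a continuous map $\gamma\colon M\cap\mathbb B\to y_1+r\mathbb B$ such that*

$$d(\gamma(b))\le\varepsilon\ \text{ for all }b,\qquad\langle\xi,\gamma(\xi)-y_1\rangle\ge c_0r\ \text{ whenever }|\xi|=1.$$

**Proof.** Let $\Sigma$ be the unit sphere of $M$. By (1.2) and compactness there are $c_0,\rho_0\in(0,1]$ such that

$$\operatorname{dist}(\xi;P_q(y))\ge4c_0\quad\text{for all }\xi\in\Sigma,\ |y-\bar y|\le\rho_0.\tag{3.1}$$

Choose $\mu>0$ with $\sqrt{2r/\mu}\le\varepsilon/2$. Then choose an integer $J$ with $\tau:=r/J\le\min\{\varepsilon/2,\,c_0/\mu\}$.

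Next choose $\delta>0$ so small that $2\mu\delta(\rho_0+\delta)\le c_0\tau/2$ and

$$\Big|\xi-\mu\sum_{a=1}^q\beta_a(y-p_a)\Big|\ge2c_0\tag{3.2}$$

whenever $\xi\in\Sigma$, $|y-\bar y|\le\rho_0$, $\beta_a\ge0$, $\sum\beta_a=1$, $p_a\in\Theta$, and $|y-p_a|\le d(y)+2\delta$. Such a $\delta$ exists. Otherwise we could let $\delta\downarrow0$ and pass to limits, obtaining points $p_a\in\Pi(y)$ that contradict (3.1).

Define

$$E(\xi,y):=\frac\mu2\,d(y)^2-\langle\xi,y-y_1\rangle.$$

Starting from $\gamma_0\equiv y_1$, we construct continuous maps $\gamma_j\colon\Sigma\to y_1+j\tau\mathbb B$ satisfying

$$|\gamma_{j+1}(\xi)-\gamma_j(\xi)|=\tau,\qquad E(\xi,\gamma_j(\xi))\le-c_0j\tau.\tag{3.3}$$

Suppose that $\gamma_j$ is given and $j<J$. Take a triangulation of $\Sigma$ with vertices $\xi_a$ and barycentric coordinate functions $\beta_a$. Make it so fine that $|\gamma_j(\xi)-\gamma_j(\xi_a)|\le\delta$ whenever $\beta_a(\xi)>0$. Since $\dim\Sigma=q-1$, *at most $q$ of the numbers $\beta_a(\xi)$ are nonzero* at each $\xi$.

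Pick $p_a\in\Pi(\gamma_j(\xi_a))$ and set

$$w(\xi):=\xi-\mu\sum_a\beta_a(\xi)\big(\gamma_j(\xi)-p_a\big).$$

Fix $\xi$ and write $y:=\gamma_j(\xi)$. If $\beta_a(\xi)>0$, then $|y-p_a|\le d(y)+2\delta$. Hence $|w(\xi)|\ge2c_0$ by (3.2). So $v:=w/|w|$ is continuous, and we put $\gamma_{j+1}:=\gamma_j+\tau v$.

Since $p_a\in\Theta$ and $d(y)\le\rho_0$, we have

$$\begin{aligned}d(y+\tau v)^2&\le\sum_a\beta_a|y+\tau v-p_a|^2\\&\le d(y)^2+4\delta(\rho_0+\delta)+2\tau\Big\langle v,\sum_a\beta_a(y-p_a)\Big\rangle+\tau^2.\end{aligned}$$

Consequently,

$$E(\xi,y+\tau v)-E(\xi,y)\le2\mu\delta(\rho_0+\delta)-\tau|w|+\frac{\mu\tau^2}2\le-c_0\tau.$$

This completes the induction.

It follows from (3.3) that $\langle\xi,\gamma_J(\xi)-y_1\rangle\ge c_0r$. It also follows that $\frac\mu2d(\gamma_j(\xi))^2\le r$, so $d(\gamma_j(\xi))\le\varepsilon/2$ for all $j$. Define $\gamma(j\xi/J):=\gamma_j(\xi)$ and interpolate affinely along each radius. This map has the required properties. $\square$

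**Theorem 3.2 (stable intersection).** *Let $\Theta\subset\mathbb R^n$ be closed and $\bar y\in\Theta$. Let $B\colon\mathbb R^m\to\mathbb R^n$ be linear and put $q:=n-\operatorname{rank}B$. Assume that*

$$\big[y^*\in N_q(\bar y;\Theta),\ B^*y^*\ge0\big]\Longrightarrow y^*=0.\tag{3.4}$$

*Then there are $c,\rho>0$ with the following property. Let $y_0\in\Theta\cap(\bar y+\rho\mathbb B)$ and $0<r\le\rho$. If $G\colon[0,r]^m\to\mathbb R^n$ is continuous and*

$$|G(\alpha)-y_0-B\alpha|\le cr\quad\text{for all }\alpha,$$

*then $G(\alpha)\in\Theta$ for some $\alpha\in[0,r]^m$.*

**Proof.** *Step 1: the unperturbed system.* We claim that there is $\kappa>0$ such that every $y$ near $\bar y$ admits $\beta\ge0$ with

$$y+B\beta\in\Theta,\qquad\|\beta\|_1\le\kappa\,d(y).\tag{3.5}$$

Let $b_j$ be the columns of $B$. Condition (3.4) applies to $N_1\subset N_q$. By compactness, there is $\kappa>0$ such that, for all $y'\notin\Theta$ near $\bar y$ and all $p\in\Pi(y')$,

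$$\min_j\langle y'-p,b_j\rangle\le-\frac2\kappa|y'-p|.$$

Let $\beta$ minimize $d(y+B\beta)+\|\beta\|_1/\kappa$ over $\beta\ge0$. Then $\|\beta\|_1\le\kappa d(y)$, so $y':=y+B\beta$ is near $\bar y$. If $y'\notin\Theta$, a small increase of a suitable $\beta_j$ lowers the minimized expression. Thus (3.5) holds.

*Step 2: moving inside the cube.* Put $\mathbf 1:=(1,\dots,1)$ and $\sigma:=(2+\kappa|B\mathbf 1|)^{-1}$. Taking $\rho$ small, apply (3.5) to $y=y_0+\sigma rB\mathbf 1$, and set $\alpha^0:=\sigma r\mathbf 1+\beta$. Then

$$y_1:=y_0+B\alpha^0\in\Theta,\qquad\alpha^0+\sigma r\mathbb B\subset[0,r]^m.$$

*Step 3: the fixed point.* Let $L$ be the range of $B$, let $M:=L^\perp$, and let $R\colon L\to\mathbb R^m$ be a linear right inverse of $B$. Put $r':=\sigma r/(2\|R\|+1)$.

By (3.4) we have $M\cap N_q(\bar y;\Theta)=\{0\}$. For $\rho$ small and any $\varepsilon>0$, Lemma 3.1 supplies a map $\gamma$ associated with $y_1$, $r'$, and $\varepsilon$. If $q=0$, take $\gamma\equiv y_1$ and $c_0=1$. Fix $c:=c_0\sigma/(4\|R\|+2)$, so that $cr=c_0r'/2$.

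For $u\in D_1:=L\cap2r'\mathbb B$ and $b\in D_2:=M\cap\mathbb B$ define

$$H(u,b):=\gamma(b)-G(\alpha^0+Ru)=\big(\gamma(b)-y_1\big)-u-e(u),\qquad|e(u)|\le cr.$$

If $|u|=2r'$, then $\langle H,u\rangle\le|u|(r'-2r'+cr)<0$. If $|b|=1$, then $\langle H,b\rangle\ge c_0r'-cr>0$.

Let $H_L,H_M$ be the components of $H$ in $L$ and $M$. By Brouwer's theorem the map

$$(u,b)\mapsto\big(\operatorname{proj}_{D_1}(u+H_L),\ \operatorname{proj}_{D_2}(b-H_M)\big)$$

has a fixed point. The two sign conditions force $H=0$ there. Hence $d(G(\alpha))\le\varepsilon$ for some $\alpha\in[0,r]^m$. Since $\varepsilon$ is arbitrary and $d\circ G$ is continuous on a compact set, the proof is complete. $\square$

We now return to (1.1) and impose the following standing assumption.

**(A)** $C$ is a convex subset of a Banach space $X$, $\Theta\subset\mathbb R^n$ is closed, $\bar x\in C$, and $\bar y=f(\bar x)\in\Theta$. The mapping $f$ is continuous on $C$ near $\bar x$, and there is a bounded linear operator $A$ such that
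$$f(x)=\ell(x)+o(\|x-\bar x\|)\ \text{ for }x\in C,\qquad\ell(x):=\bar y+A(x-\bar x).$$

Let $q$ be the codimension of $\operatorname{span}A(C-\bar x)$, as in (1.3), and let $S:=C\cap f^{-1}(\Theta)$. Our *qualification condition* is

$$\big[y^*\in N_q(\bar y;\Theta),\ -A^*y^*\in N(\bar x;C)\big]\Longrightarrow y^*=0.\tag{3.6}$$

**Theorem 3.3 (Lyusternik-type estimate).** *Under (A) and (3.6) there is $K>0$ such that*

$$\operatorname{dist}(x;S)\le K\,d(\ell(x))+o(\|x-\bar x\|)\quad\text{as }x\to\bar x,\ x\in C.\tag{3.7}$$

**Proof.** By (3.6), each unit vector $y^*\in N_q(\bar y;\Theta)$ satisfies $\langle y^*,A(x-\bar x)\rangle<0$ for some $x\in C$. These unit vectors form a compact set. Hence we can choose $x_1,\dots,x_m\in C$ so that the matrix $B$ with columns $A(x_j-\bar x)$ has rank $n-q$ and satisfies (3.4). Let $c$ be given by Theorem 3.2.

Fix $\eta\in(0,1)$. For $x\in C$ with $t:=\|x-\bar x\|>0$ small, pick $y_0\in\Pi(\ell(x))$ and put

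$$r:=\frac2c\,d(\ell(x))+\eta t=O(t).$$

For $\alpha\in[0,r]^m$ the point $x(\alpha):=x+\sum_j\alpha_j(x_j-x)$ belongs to $C$. Uniformly in $\alpha$,

$$f(x(\alpha))=\ell(x)+B\alpha+o(t).$$

Thus $|f(x(\alpha))-y_0-B\alpha|\le d(\ell(x))+o(t)\le cr$ for small $t$. Theorem 3.2 gives $\alpha$ with $x(\alpha)\in S$. Therefore $\operatorname{dist}(x;S)\le r\sum_j\|x_j-x\|$. Since $\eta$ is arbitrary, (3.7) follows. $\square$

This gives a valid form of the intersection principle refuted in [1]. A convex cone $\mathcal K$ is a *Boltyanskii cone* to $\mathcal R\subset\mathbb R^n$ at $\bar y$ if $\mathcal K=AC$, where $C\subset\mathbb R^m$ is a convex cone containing $0$, $A$ is linear, and some continuous map $f(x)=\bar y+Ax+o(|x|)$ sends a neighborhood of $0$ in $C$ into $\mathcal R$. Denote by $T$ the contingent cone and by $\mathcal K^\circ$ the polar of $\mathcal K$.

**Corollary 3.4 (transversality to an arbitrary closed set).** *Let $\mathcal K$ be a Boltyanskii cone to $\mathcal R$ at $\bar y\in\Theta$ whose span has codimension $q$. If $(-\mathcal K^\circ)\cap N_q(\bar y;\Theta)=\{0\}$, then*

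$$\mathcal K\cap T(\bar y;\Theta)\subset T(\bar y;\mathcal R\cap\Theta).$$

**Proof.** Let $x\in C$ and $v=Ax\in T(\bar y;\Theta)$. Choose $t_j\downarrow0$ with $d(\bar y+t_jv)=o(t_j)$. By (3.7) there are points $x_j=t_jx+o(t_j)$ in $S$. Then $f(x_j)\in\mathcal R\cap\Theta$ and $f(x_j)=\bar y+t_jv+o(t_j)$. $\square$

**Remark 3.5 (product sets).** Let $\Theta=\Theta_1\times\dots\times\Theta_s$. Then $N_q$ can be replaced in (3.4) and (3.6) by the union of the products

$$\prod_{i=1}^sN_{k_i}(\bar y_i;\Theta_i)\quad\text{over all }k_i\ge1\text{ with }\sum_i(k_i-1)\le\max\{q-1,0\}.$$

Thus only basic normals occur in all but at most $\max\{q-1,0\}$ blocks, however many blocks there are.

Only Lemma 3.1 needs a change. Order the vertices and divide $[0,1]$ into consecutive intervals $I_a(\xi)$ of lengths $\beta_a(\xi)$. In the $i$-th block use, in place of $\beta_a$, the continuous weights

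$$\beta_a^i(\xi):=s\cdot\operatorname{length}\big(I_a(\xi)\cap[(i-1)/s,\,i/s]\big).$$

They sum to $1$ for each $i$ and vanish where $\beta_a$ does. At most $q+s-1$ of them are nonzero in total. Since $d^2$ is the sum of the squared distances in the blocks, the estimates apply term by term.

## 4 Upper and Lower Subdifferential Optimality Conditions

We add inequality constraints to (1.1):

$$\text{minimize }\varphi_0(x)\ \text{ subject to }\ \varphi_i(x)\le0\ \ (i=1,\dots,l),\quad f(x)\in\Theta,\quad x\in C.\tag{4.1}$$

All the functions $\varphi_i$ are assumed finite at $\bar x$. Let $\Lambda$ be the set of vectors $(\lambda_0,\dots,\lambda_l)\ge0$ with $\sum\lambda_i=1$ and $\lambda_i\varphi_i(\bar x)=0$ for $i\ge1$.

**Theorem 4.1 (optimality conditions without strict differentiability).** *Let $\bar x$ be a local solution to (4.1), and assume (A). Then either there is a nonzero $y^*\in N_q(\bar y;\Theta)$ with $-A^*y^*\in N(\bar x;C)$, or both of the following assertions hold.*

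*(i) For any $x_i^*\in\widehat\partial^+\varphi_i(\bar x)$, $i=0,\dots,l$, there are $\lambda\in\Lambda$ and $y^*\in N(\bar y;\Theta)$ such that*

$$-\sum_{i=0}^l\lambda_ix_i^*-A^*y^*\in N(\bar x;C).\tag{4.2}$$

*(ii) Suppose that $X$ is Asplund and $C$ is closed. Then for any upper models $g_i$ of $\varphi_i$ at $\bar x$, inclusion (4.2) holds with some $x_i^*\in\partial g_i(\bar x)$, $\lambda\in\Lambda$, and $y^*\in N(\bar y;\Theta)$. In particular, one may take $g_i=\varphi_i$ when $\varphi_i$ is locally Lipschitzian.*

**Proof.** Suppose that the first alternative fails, so that (3.6) holds. Let $g_i$ be the given upper models, which are affine in case (i). Let $I$ consist of $0$ and the indices of the active inequalities, and put

$$\psi(x):=\max_{i\in I}\big[g_i(x)-g_i(\bar x)\big].$$

We first check that $\psi(x)\ge-o(\|x-\bar x\|)$ on $S$. Otherwise there are $\eta>0$ and points $x_j\to\bar x$ in $S\setminus\{\bar x\}$ with $\psi(x_j)\le-\eta\|x_j-\bar x\|$. Then $\varphi_i(x_j)<\varphi_i(\bar x)$ for all $i\in I$ and large $j$. The inactive inequalities also hold at $x_j$, since a function with an upper model is upper semicontinuous at $\bar x$. This contradicts optimality.

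Now $\psi$ is locally Lipschitzian and $d(\ell(x))=O(\|x-\bar x\|)$. Hence Theorem 3.3 gives $K'>0$ with

$$\psi(x)+K'd(\ell(x))\ge-o(\|x-\bar x\|)\quad\text{for }x\in C.\tag{4.3}$$

In other words, $0\in\widehat\partial\big(\psi+K'd\circ\ell+\delta(\cdot;C)\big)(\bar x)$. The calculus rules of Section 2 yield (ii).

For (i), take any $x_1,\dots,x_m\in C$. Substitute $x=\bar x+\sum\alpha_j(x_j-\bar x)$, with small $\alpha\ge0$, into (4.3). The same rules, applied in $\mathbb R^m$, give a pair $(\lambda,y^*)$ in the compact set $\Lambda\times(N(\bar y;\Theta)\cap K'\mathbb B)$ with

$$\Big\langle\sum_i\lambda_ix_i^*+A^*y^*,\ x_j-\bar x\Big\rangle\ge0,\qquad j=1,\dots,m.$$

By the finite intersection property, one pair works for all points of $C$. This is (4.2). $\square$

For $l=0$ we have $\lambda_0=1$, and (i) becomes (1.5). In finite dimensions the geometric constraint may be an arbitrary closed set.

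**Corollary 4.2 (differentiable equalities on a closed set).** *Let $\bar x$ be a local solution to the problem*

$$\text{minimize }\varphi_0(x)\ \text{ subject to }\ h(x)=0,\quad x\in\Omega.\tag{4.4}$$

*Assume that $\Omega\subset\mathbb R^n$ is closed and that $h\colon\mathbb R^n\to\mathbb R^q$ is continuous near $\bar x$ and Fréchet differentiable at $\bar x$. Then either $-\nabla h(\bar x)^*\mu\in N_q(\bar x;\Omega)$ for some $\mu\ne0$, or*

$$0\in\partial g(\bar x)+\nabla h(\bar x)^*\mathbb R^q+N(\bar x;\Omega)$$

*for every upper model $g$ of $\varphi_0$ at $\bar x$.*

**Proof.** Apply Theorem 4.1(ii) with $C=\mathbb R^n$, $f(x)=(x,h(x))$, and $\Theta=\Omega\times\{0\}$. The corank equals $q$. It remains to use Proposition 2.1(iii). $\square$

## 5 The Maximum Principle with an Arbitrary Closed Target

Consider the problem

$$\begin{aligned}&\text{minimize }\varphi(x(1))\ \text{ subject to}\\&\dot x=F(t,x,u),\quad u(t)\in U,\quad x(0)=x_0,\quad x(1)\in\Theta,\end{aligned}\tag{5.1}$$

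over absolutely continuous arcs $x$ and bounded measurable controls $u$. Here $U\subset\mathbb R^{n'}$ and $\Theta\subset\mathbb R^n$ are closed, and $F\colon[0,1]\times\mathbb R^n\times U\to\mathbb R^n$ is continuous. Solutions to the differential equation need not be unique.

Let $(\bar x,\bar u)$ be optimal among the processes whose arcs are uniformly close to $\bar x$, and put $\bar y:=\bar x(1)$. We assume the following.

**(B)** For almost every $t$, the map $F(t,\cdot,\bar u(t))$ is differentiable at $\bar x(t)$, with Jacobian $A(t)$. Moreover, there are $k\in L^1$ and $\delta>0$ such that, for almost every $t$,
$$|F(t,x,\bar u(t))-F(t,\bar x(t),\bar u(t))|\le k(t)|x-\bar x(t)|\quad\text{if }|x-\bar x(t)|\le\delta.$$

Let $\mathcal P$ be the convex cone of solutions to $\dot p=-A(t)^*p$ that satisfy the maximum condition

$$\langle p(t),F(t,\bar x(t),\bar u(t))\rangle=\max_{u\in U}\langle p(t),F(t,\bar x(t),u)\rangle\quad\text{a.e.}$$

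The corank is now $q:=\dim(\mathcal P\cap-\mathcal P)$.

**Theorem 5.1 (maximum principle).** *Under (B), at least one of the following holds.*

*(i) There is $p\in\mathcal P$ with $0\ne-p(1)\in N_q(\bar y;\Theta)$.*

*(ii) For every upper model $g$ of $\varphi$ at $\bar y$ there is $p\in\mathcal P$ with*
$$-p(1)\in\partial g(\bar y)+N(\bar y;\Theta).$$

**Proof.** Let $\Phi$ be the transition matrix of $\dot z=A(t)z$. Let $V$ be the set of vectors

$$\Phi(1,t)\big[F(t,\bar x(t),u)-F(t,\bar x(t),\bar u(t))\big],$$

where $u\in U$ and $t\in(0,1)$ is a Lebesgue point of $F(\cdot,\bar x(\cdot),\bar u(\cdot))$. An adjoint arc $p$ belongs to $\mathcal P$ if and only if $\langle p(1),v\rangle\le0$ for all $v\in V$. Hence $\operatorname{span}V$ has codimension $q$.

Suppose that (i) fails. By compactness there is a finite set $V_0\subset V$ that spans $\operatorname{span}V$ and whose elements are the columns of a matrix satisfying (3.4). Fix any finite set $V_1$ with $V_0\subset V_1\subset V$. Let $B$ be its matrix, with columns generated by the pairs $(t_j,u_j)$, $j=1,\dots,m$. Then $B$ satisfies (3.4) too; let $c$ be given by Theorem 3.2.

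*Needle variations.* For small $\alpha\ge0$, obtain $u_\alpha$ from $\bar u$ by inserting the value $u_j$ on an interval of length $\alpha_j$ to the left of $t_j$. Intervals with the same $t_j$ are placed consecutively, the last one ending at $t_j$. Multiplying $F$ by a cutoff function of $x$ equal to $1$ near the range of $\bar x$, we may assume that $F$ is bounded and uniformly continuous for the control values involved.

By (B) and Gronwall's inequality, every solution $x$ corresponding to $u_\alpha$ satisfies $\|x-\bar x\|_\infty=O(|\alpha|)$. For $z:=x-\bar x$ write

$$\dot z=A(t)z+F(t,\bar x,u_\alpha)-F(t,\bar x,\bar u)+e(t).$$

Then $\|e\|_{L^1}=o(|\alpha|)$. Off the inserted intervals this follows from (B) and dominated convergence. On them it follows from the continuity of $F$ and the integrability of $A$. Since the $t_j$ are Lebesgue points, we get

$$x(1)=\bar y+B\alpha+o(|\alpha|),\tag{5.2}$$

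uniformly over all such solutions.

*Reaching the target.* Fix $\eta\in(0,1)$ and a small $\alpha\ge0$, $\alpha\neq0$. Pick $y_0\in\Pi(\bar y+B\alpha)$ and put

$$r:=\frac4c\,d(\bar y+B\alpha)+\eta|\alpha|.$$

By (5.2), for $\beta\in[0,r]^m$ every solution corresponding to $u_{\alpha+\beta}$ satisfies $|x(1)-y_0-B\beta|\le cr/2$.

Mollify $F$ in $x$ with radius $1/i$. The mollified equation has a unique solution for each control $u_{\alpha+\beta}$, and its endpoint $G_i(\beta)$ is continuous in $\beta$. If $i\to\infty$ and $\beta_i\to\beta$, the Arzelà–Ascoli theorem shows that a subsequence of these solutions converges to a solution of the original equation with control $u_{\alpha+\beta}$. Therefore, for large $i$,

$$|G_i(\beta)-y_0-B\beta|\le cr\quad\text{on }[0,r]^m.$$

Theorem 3.2 gives $\beta_i$ with $G_i(\beta_i)\in\Theta$. Passing to the limit, we obtain a feasible process with $\|x-\bar x\|_\infty=O(|\alpha|)$ and $|x(1)-\bar y-B\alpha|\le Kr$. The constant $K$ is independent of $\alpha$ and $\eta$.

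*Multipliers.* Optimality gives $g(\bar y)\le g(x(1))+o(|\alpha|)$. Since $\eta$ is arbitrary, there is $K'>0$ with

$$g(\bar y+B\alpha)+K'd(\bar y+B\alpha)\ge g(\bar y)-o(|\alpha|),\qquad\alpha\ge0.$$

The calculus rules yield $x^*\in\partial g(\bar y)$ and $y^*\in N(\bar y;\Theta)$ with $\langle x^*+y^*,v\rangle\ge0$ for all $v\in V_1$.

For fixed $V_1$ the set of such pairs is closed. It is also bounded, since otherwise normalization would contradict (3.4) for $V_0$. By the finite intersection property, one pair works for all $v\in V$. The adjoint arc with $p(1)=-x^*-y^*$ satisfies (ii). $\square$

## 6 Sharpness of the Index

We finally show that each additional equality in Corollary 4.2 can require an additional projection. For $q=2$, assertion (b) below recovers the phenomenon discovered by Bressan [1].

**Theorem 6.1 (failure with $q-1$ projections).** *For every $q\ge2$ there are a closed set $\Omega\subset\mathbb R^{2q}$, an everywhere Fréchet differentiable mapping $h\colon\mathbb R^{2q}\to\mathbb R^q$, and a linear function $\varphi_0$ with the following properties. The origin is a global solution to (4.4), and the inclusion*

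$$0\in\lambda_0\nabla\varphi_0+\nabla h(0)^*\mu+N_{q-1}(0;\Omega)\tag{6.1}$$

*forces $\lambda_0=0$ and $\mu=0$. Moreover, either one of the following can be arranged:*

*(a) $h$ is locally Lipschitzian;*

*(b) the same conclusion holds with the closed convex hull of $N_{q-1}(0;\Omega)$ in (6.1).*

We use Hirsch's theorem [5] (see also [8]) in the following form. Let $\mathcal M$ be a closed manifold of dimension less than $q$. Taking the derivative induces a bijection between regular homotopy classes of immersions $\mathcal M\to\mathbb R^q$ and homotopy classes of fiberwise injective bundle maps $T\mathcal M\to\mathbb R^q$.

**Proof.** The idea is to remove a thin tube around the graph of a small, rapidly oscillating immersion. The cross-section of the tube is a simplex, positioned so that no $q-1$ of its facets produce a forbidden normal.

*Step 1: a family of immersions.* Take $\mathcal M=\mathbb R^{q-1}/\mathbb Z^{q-1}$. Bundle maps are then maps from $\mathcal M$ into the connected space of injective $q\times(q-1)$ matrices. By Hirsch's theorem there is a smooth periodic immersion $\eta_0\colon\mathbb R^{q-1}\to\mathbb R^q$ whose derivative is homotopic to a constant map on $\mathcal M$.

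The immersion $\eta_1(z):=\frac12\eta_0(2z)$ has derivative $\nabla\eta_0(2z)$, which is also homotopic to a constant. Hence $\eta_0$ and $\eta_1$ are joined by a smooth family of periodic immersions $\eta_\tau$, $0\le\tau\le1$, constant in $\tau$ near both ends. Extend it smoothly to all $\tau\in\mathbb R$ by

$$\eta_{\tau+1}(z):=\tfrac12\eta_\tau(2z).$$

Let $n_\tau(z)$ be the positively oriented unit normal to $\eta_\tau$, and set $R_\tau(z):=[\nabla\eta_\tau(z),\,n_\tau(z)]^{-1}$. Then

$$R_\tau\nabla\eta_\tau=J:=\begin{pmatrix}I_{q-1}\\0\end{pmatrix},\qquad R_{\tau+1}(z)=R_\tau(2z).$$

Periodicity and scaling give, uniformly in $(z,\tau)$,

$$\begin{gathered}|\eta_\tau|+|\partial_\tau\eta_\tau|=O(2^{-\tau}),\qquad|\nabla R_\tau|=O(2^\tau),\\|R_\tau|+|R_\tau^{-1}|+|\partial_\tau R_\tau|=O(1).\end{gathered}\tag{6.2}$$

*Step 2: the data.* Let $v_0,\dots,v_q$ be the vertices of a regular simplex in $\mathbb R^q$ centered at $0$. Rotate it so that the last coordinate axis does not lie in the span of any $q-1$ vertices. Then any $q-1$ of the vectors $J^*v_a\in\mathbb R^{q-1}$ are linearly independent. So there is $c_1>0$ such that

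$$\Big|\sum_{i=1}^{q-1}\lambda_iJ^*v_{a_i}\Big|\ge c_1\sum_{i=1}^{q-1}\lambda_i\quad\text{for all }\lambda_i\ge0\text{ and all }a_i.\tag{6.3}$$

Write $x=(y,z,t)\in\mathbb R^q\times\mathbb R^{q-1}\times\mathbb R$. Take $\kappa=0$ for (a) and $\kappa=1$ for (b). For $t>0$ define $\tau$ by $2^{-\tau}=t^3$, and put

$$\ell_a(x):=\big\langle v_a,\,R_\tau(z)\big(t^\kappa y-\eta_\tau(z)\big)\big\rangle-\theta t^3,\qquad a=0,\dots,q,$$

where $\theta\in(0,1]$ is chosen below. Define

$$W:=\{x\mid t>0,\ \ell_a(x)<0\text{ for all }a\},\qquad\Omega:=\mathbb R^{2q}\setminus W,\qquad\varphi_0(x):=-t,$$

$$h(x):=\begin{cases}y-t^{-\kappa}\eta_\tau(z)&\text{if }t>0,\\y&\text{if }t\le0.\end{cases}$$

By (6.2) we have $|h(x)-y|=O(t^2)$ as $t\to0$, uniformly in $(y,z)$. Hence $h$ is differentiable everywhere, and $\nabla h(0)=(I_q,0,0)$. For $\kappa=0$ its derivative is locally bounded, which gives (a).

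Every zero of $h$ with $t>0$ lies in $W$. Thus all feasible points have $t\le0$, and the origin is a global solution to (4.4).

*Step 3: the normals.* At points of $\operatorname{cl}W$ with $0<t\le1$ we have $|t^\kappa y-\eta_\tau(z)|=O(\theta t^3)$. Differentiating and using (6.2), we get at such points

$$\nabla_y\ell_a=t^\kappa R_\tau^*v_a,\qquad\nabla_z\ell_a=-J^*v_a+O(\theta),\qquad\partial_t\ell_a=O(t^2),\tag{6.4}$$

with constants independent of $\theta$. Fix $\theta$ so small that the term $O(\theta)$ has norm at most $c_1/2$.

Let $x\in W$ be near the origin. Changing $y$ alone shows that $\operatorname{dist}(x;\Omega)=O(t^2)$. So every projection $p$ of $x$ onto $\Omega$ lies on the boundary of $W$ and has last coordinate in $[t/2,2t]$. In particular, $\ell_a(p)=0$ for some $a$. Near $p$ the set $\{\ell_a\ge0\}$ is contained in $\Omega$, and $\nabla\ell_a(p)\ne0$. Hence

$$x-p=-\lambda\nabla\ell_a(p)\quad\text{with }\lambda>0.$$

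Every $\nu\in P_{q-1}(x)$ therefore has the form $-\sum_{i=1}^{q-1}\lambda_i\nabla\ell_{a_i}(p_i)$ with $\lambda_i\ge0$. By (6.3) and (6.4),

$$|\nu_z|\ge\frac{c_1}2\sum_i\lambda_i,\qquad|\nu_y|=O(t^\kappa)\sum_i\lambda_i,\qquad|\nu_t|=O(t^2)\sum_i\lambda_i.$$

For $x\in\Omega$ we have $P_{q-1}(x)=\{0\}$. Passing to the limit, we find $K>0$ such that

$$N_{q-1}(0;\Omega)\subset\begin{cases}\{\nu\mid\nu_t=0,\ |\nu_y|\le K|\nu_z|\}&\text{if }\kappa=0,\\\{0\}\times\mathbb R^{q-1}\times\{0\}&\text{if }\kappa=1.\end{cases}$$

Inclusion (6.1) says that $(-\mu,0,\lambda_0)\in N_{q-1}(0;\Omega)$. In both cases this forces $\mu=0$ and $\lambda_0=0$. For $\kappa=1$ the enclosing set is a subspace, which gives (b). $\square$

In example (b), Corollary 4.2 shows that $N_q(0;\Omega)$ contains a nonzero vector of the form $(\mu,0,0)$. This vector lies outside the closed convex hull of $N_{q-1}(0;\Omega)$. Thus the passage from $q-1$ to $q$ projections cannot be replaced by convexification, for any $q\ge2$.
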